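# Dual Splitting Keeps Its Nonergodic O(1/k) Rate without Feasibility or Multipliers in Capacity-Limited Economic Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence rates in distributed economic dispatch are usually measured from a saddle point. No saddle point exists when demand exceeds capacity, and none need exist when demand equals capacity. This paper analyzes the dual splitting algorithm of Wang et al. (2020), unchanged, for convex composite costs on a fixed undirected network. We assume that the cheapest dispatches among those of least imbalance form a nonempty bounded set, which holds for every demand if the local sets are compact. After a constant price drift is removed, the squared residual of the last iterate is $O(1/k)$. The last iterate approaches the optimal set, and its cost tends to the optimal cost. Examples show that the exponent is sharp, even with anchoring or averaging, that the assumption cannot be dropped, and that the dispatch need not converge to a single point.

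**Keywords:** Multi-energy systems, economic dispatch, dual splitting, infeasibility, nonergodic rate

## 1. INTRODUCTION

Multi-energy systems couple electricity, gas and heat through energy hubs (EHs). Economic dispatch (ED) selects the cheapest operating point that balances supply and demand. After an outage or a demand peak, balance may be barely possible or impossible, and no hub can tell this from its own data. A distributed algorithm should therefore come with guarantees that do not presuppose a regular problem.

Building on Xu et al. (2019), Wang et al. (2020) proposed a dual splitting algorithm for this task. Their Theorem 8 gives convergence and an $O(1/k)$ bound on the squared difference of consecutive iterates. Its proof starts from a saddle point, and its constant contains the squared distance to the optimal price. When a saddle point exists, more is known. Larger stepsizes are admissible (Condat, 2013; Vũ, 2013), the rate is $o(1/k)$ (Davis, 2015), and anchoring or momentum gives $O(1/k^2)$ or better (Boţ and Nguyen, 2023; Liu et al., 2026). Distributed methods for more general couplings also assume a saddle point or Slater's condition (Aybat and Hamedani, 2019; Qiu et al., 2025).

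This hypothesis fails in simple cases. Minimize $t$ over the disk $s^2+t^2\le1$ subject to $s=b$. The optimal price $b/\sqrt{1-b^2}$ blows up as $b\uparrow1$. There is no optimal price at $b=1$, and no feasible point for $b>1$.

Earlier work without saddle points falls into three groups.

- *Infeasibility detection.* The increments of an averaged iteration converge to the minimal displacement vector (Pazy, 1971; Baillon et al., 1978). The $O(1/k)$ and $O(1/k^2)$ bounds on squared errors in Park and Ryu (2023) and Applegate et al. (2024) rely on this vector being attained. Bauschke and Moursi (2020) prove primal convergence of the Douglas–Rachford method when a shifted optimality system is solvable. In ED, Yun et al. (2019) observed that diverging prices reveal the shortage.
- *Splitting without multipliers.* Closest to our work, Malitsky (2017) and Luke and Malitsky (2018) treat linear constraints with a bounded solution set. They obtain optimal cluster points and a feasibility rate for the *averaged* iterates. For the Douglas–Rachford method under strong duality, Ryu et al. (2019) show that the running mean and the lower limit of the costs reach the optimal value.
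- *Augmented Lagrangian methods.* These solve the closest feasible problem (Chiche and Gilbert, 2016; Dai and Zhang, 2023; Andrews et al., 2025). Each iteration solves a coupled subproblem and is a proximal step on the dual function. Single-loop splitting lacks this structure.

To our knowledge, no last-iterate $O(1/k)$ rate was known for fixed-step primal-dual splitting with general convex costs when the minimal displacement is not attained. Our contributions are as follows.

1) We bound the last-iterate residual by the excursion of the primal iterates and the dual gap of an *arbitrary* price. If the cheapest least-imbalance dispatches form a nonempty bounded set, this yields the rate $O(1/k)$ and last-iterate cost convergence, with neither feasibility nor a multiplier. For bounded costs on compact local sets, the constant is uniform over bounded sets of demands.

2) We show that the exponent is sharp on this class, also for anchored, averaged and restarted versions of the algorithm. Neither nonemptiness nor boundedness can be dropped, and convergence to the optimal set cannot be upgraded to convergence to a point.

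Section 2 states the problem and Section 3 recalls the algorithm. Section 4 proves the main theorem, Section 5 gives the examples, and Section 6 concludes.

*Notations:* Local variables are stacked as $x=(x_1,\dots,x_m)$, and $\Delta x_k=x_k-x_{k-1}$. The vector $\mathbf 1\otimes\lambda$ consists of $m$ copies of $\lambda$. We write $\langle p,q\rangle_H=\langle Hp,q\rangle$ and $\|q\|_H^2=\langle q,q\rangle_H$. All spaces are finite dimensional. Standard facts of convex analysis are in Bauschke and Combettes (2011).

## 2. PROBLEM FORMULATION

### 2.1 EH Model

Wang et al. (2020) remove the nonlinearity of an EH by a change of variables. Hub $i$ then chooses $x_i$ in a nonempty bounded box of $\mathbb R^3$, pays a smooth convex cost, and supplies $D_ix_i\in\mathbb R^2$ against a demand $b_i\in\mathbb R^2$. We call this the *hub model*. Like their theorem, ours covers general convex local terms.

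### 2.2 Communication Network Model

The $m$ nodes communicate over a fixed undirected graph. Its weight matrix $W=(w_{ij})$ is nonnegative and is supported on the edges and the diagonal.

**Assumption 1.** $W=W^T\succ0$, $W\mathbf 1=\mathbf 1$, and $\|W-\mathbf 1\mathbf 1^T/m\|<1$.

### 2.3 ED Problem with Arbitrary Demand

Let $D_i\in\mathbb R^{d\times n_i}$, $A=[D_1\ \cdots\ D_m]$ and $b=\sum_ib_i$. With $f(x)=\sum_if_i(x_i)$ and $g(x)=\sum_ig_i(x_i)$, the ED problem is

$$\min\ \phi(x)=f(x)+g(x)\quad\text{s.t.}\quad Ax=b.\tag{1}$$

**Assumption 2.** Each $g_i$ is a closed proper convex function. Each $f_i$ is convex and has an $L_f$-Lipschitz gradient.

Define the *shortfall* $v$ as the point of least norm in the closure of $\{b-Ax:x\in\operatorname{dom}g\}$. It vanishes if (1) is feasible. By the projection theorem,

$$\langle v,\,b-v-Ax\rangle\ge0\qquad\forall x\in\operatorname{dom}g.\tag{2}$$

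We study the least-imbalance problem

$$\min\ \phi(x)\quad\text{s.t.}\quad Ax=b-v,\tag{3}$$

with solution set $X^*$ and value $\phi^*$. When $X^*\neq\emptyset$, the dual gap of a price $\lambda\in\mathbb R^d$ is

$$\varepsilon(\lambda)=\phi^*-\inf_x\{\phi(x)+\langle\lambda,b-v-Ax\rangle\}\in[0,\infty].\tag{4}$$

We call $\lambda$ a *multiplier* if $\varepsilon(\lambda)=0$. Equivalently, $A^T\lambda\in\partial\phi(x^*)$ for every $x^*\in X^*$.

## 3. DUAL SPLITTING UNDER ARBITRARY DEMAND

### 3.1 The Algorithm

**Algorithm 1** (Wang et al., 2020). Take $\xi_{i,0}=b_i$ and any $y_{i,0}$, $x_{i,0}$. For $k\ge0$, node $i$ computes

$$\begin{aligned}
y_{i,k+1}&=\textstyle\sum_jw_{ij}y_{j,k}+\tau(\xi_{i,k}-D_ix_{i,k}),\\
\xi_{i,k+1}&=\xi_{i,k}-\tfrac1\tau\big(y_{i,k+1}-\textstyle\sum_jw_{ij}y_{j,k+1}\big),\\
x_{i,k+1}&=\operatorname{prox}_{\gamma g_i}\big(x_{i,k}-\gamma\nabla f_i(x_{i,k})+\gamma D_i^T(2y_{i,k+1}-y_{i,k})\big).
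\end{aligned}$$

For $m=1$ this is the Condat–Vũ method for linear constraints, so our results apply to that method too.

Write $q_k=(y_k,\xi_k,x_k)$ and $q_{k+1}=Tq_k$. Since $\mathbf 1^TW=\mathbf 1^T$, the map $T$ preserves the affine space $\mathcal Q=\{(y,\xi,x):\sum_i\xi_i=b\}$. Put

$$\overline W=W\otimes I_d,\qquad J=\tfrac1m\mathbf 1\mathbf 1^T\otimes I_d,\qquad Q=I-\overline W+J\succ0.$$

Let $D=\operatorname{diag}(D_1,\dots,D_m)$ and $\rho=\|D^T\overline W^{-1}D\|$. Throughout, Assumptions 1 and 2 hold, and

$$\tau>0,\qquad 0<\gamma<\frac1{\tau\rho+L_f/2}.\tag{5}$$

This is the range of Condat (2013). It contains the range $\gamma<1/(\tau\rho+2L_f)$ of Wang et al. (2020). Set

$$\mu=\frac1\gamma-\tau\rho>\frac{L_f}2,\qquad\theta=1-\frac{L_f}{2\mu}\in(0,1],\qquad K=(\gamma\mu\theta)^{-1/2}\ge1.$$

### 3.2 Metric Form

We use the metric of Wang et al. (2020), divided by $\tau$:

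$$H=\begin{bmatrix}\overline W/\tau&0&-D\\0&\tau Q^{-1}&0\\-D^T&0&I/\gamma\end{bmatrix}.$$

Let $\Pi(y,\xi,x)=(0,\xi,x)$. Minimizing $\|q\|_H^2$ over $y$ shows that $H\succ0$ and

$$\|q\|_H^2\ge\tau\langle\xi,Q^{-1}\xi\rangle+\mu\|x\|^2\ge\gamma\mu\|\Pi q\|_H^2.\tag{6}$$

The first two updates give $\overline W\Delta y_k=\tau(\xi_k-Dx_{k-1})$. Also $Q^{-1}(I-\overline W)=I-J$. Together with the optimality condition of the proximal step, these give, for $k\ge1$,

$$H\Delta q_k=\big(\xi_k-Dx_k,\ -(I-J)y_k,\ D^Ty_k-\zeta_k\big),\qquad\zeta_k\in\nabla f(x_{k-1})+\partial g(x_k).\tag{7}$$

### 3.3 Removing the Price Drift

As is customary for inconsistent problems (Bauschke and Moursi, 2020), we subtract the expected drift. Let $u=\frac\tau m\mathbf 1\otimes v$ and $e=(u,0,0)$. For $k\ge1$ define

$$h_k=\Delta q_k-e,\qquad\hat y_k=y_k+u,\qquad c_k=\xi_k-Dx_k-u/\tau,$$

and let $w_k=\sum_ic_{i,k}=b-v-Ax_k$. These quantities appear only in the analysis. Since $He=(u/\tau,0,-D^Tu)$, (7) becomes

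$$Hh_k=\big(c_k,\ -(I-J)\hat y_k,\ D^T\hat y_k-\zeta_k\big).\tag{8}$$

By (2), $\psi_k:=\langle e,h_k\rangle_H=\langle u,c_k\rangle=\frac\tau m\langle v,w_k\rangle\ge0$. We define the *residual* $\delta_k\ge0$ by

$$\delta_k^2=\|\Delta q_k\|_H^2-\|e\|_H^2=\|h_k\|_H^2+2\psi_k.\tag{9}$$

Below, $C$ denotes constants that depend only on $W,D,\tau,\gamma,L_f$.

**Remark 3.** If $v=0$, then $\tau\delta_k^2$ is the quantity bounded by Wang et al. (2020). In general, $\|c_k\|^2=\langle(c_k,0,0),h_k\rangle_H$ and $\overline W\preceq I$ give $\tau\|c_k\|^2\le\|h_k\|_H^2$. Hence

$$\|w_k\|^2\le\|b-Ax_k\|^2-\|v\|^2\le\tfrac m\tau\delta_k^2.\tag{10}$$

Since $\zeta_k+\nabla f(x_k)-\nabla f(x_{k-1})\in\partial\phi(x_k)$, (8) also gives

$$\|(I-J)y_k\|+\operatorname{dist}\big(D^T\hat y_k,\partial\phi(x_k)\big)+\|\Delta y_k-u\|\le C\delta_k.\tag{11}$$

Thus $\delta_k$ controls all optimality conditions of (3). Moreover, $\frac m\tau\Delta y_{i,k}$ is a local estimate of the shortfall with error at most $C\delta_k$.

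## 4. CONVERGENCE ANALYSIS

Without a multiplier there is no reference point to which the distance decreases, so we follow the value of the Lagrangian instead. Along the classical saddle flow, its derivative is the squared dual speed minus the squared primal speed. We control the primal speed by a discrete Landau–Kolmogorov inequality: a bounded sequence with small second differences has small first differences.

The first lemma is the known averagedness of $T$ (Condat, 2013; Vũ, 2013). It supplies the bound on second differences.

**Lemma 4.** For $q,q'\in\mathcal Q$,

$$\|Tq-Tq'\|_H^2\le\|q-q'\|_H^2-\theta\|(Tq-q)-(Tq'-q')\|_H^2.\tag{12}$$

Consequently, $\delta_k$ is nonincreasing, and $\theta\sum_{j\ge n}\|h_{j+1}-h_j\|_H^2\le\delta_n^2$ for $n\ge1$.

*Proof.* Let $r=(Tq-q)-(Tq'-q')$, with $x$-block $r^x$. Subtract the two instances of (7) and pair the result with $Tq-Tq'$. The linear terms cancel, because $J$ annihilates the difference of the $\xi$-blocks. Monotonicity of $\partial g$ and cocoercivity of $\nabla f$ give

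$$\langle r,Tq-Tq'\rangle_H\le-\langle\nabla f(x)-\nabla f(x'),\,x-x'+r^x\rangle\le\tfrac{L_f}4\|r^x\|^2\le\tfrac{L_f}{4\mu}\|r\|_H^2.$$

Insert this in $\|Tq-Tq'\|_H^2=\|q-q'\|_H^2+2\langle r,Tq-Tq'\rangle_H-\|r\|_H^2$ to get (12). Taking $(q,q')=(q_j,q_{j-1})$ yields $\delta_{j+1}^2\le\delta_j^2-\theta\|h_{j+1}-h_j\|_H^2$. Sum over $j\ge n$. ∎

The next lemma is the main estimate. For $k\ge1$ put

$$z_k=\Pi q_k,\qquad\ell_k=\phi(x_k)+\langle\hat y_k,c_k\rangle.$$

**Lemma 5.** For $k\ge1$ and $z=(0,\xi,x)\in\mathcal Q$,

$$\phi(x)+\langle\hat y_k,\xi-Dx-u/\tau\rangle\ge\ell_k-3\delta_k\|z-z_k\|_H.\tag{13}$$

Let $1\le n<k$ and $N=k-n$. If $\|z_j-\bar z\|_H\le R$ for some $\bar z$ and all $n\le j\le k$, then

$$\tfrac N2\delta_k^2\le\ell_k-\ell_n+7(KR)^{1/2}(N\delta_n^2)^{3/4}.\tag{14}$$

*Proof.* Use the subgradient from Remark 3, the identity $J(\xi-\xi_k)=0$, and (8). They show that the left side of (13) is at least

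$$\ell_k-\langle h_k,z-z_k\rangle_H+\langle\nabla f(x_k)-\nabla f(x_{k-1}),\,x-x_k\rangle.$$

By (6), the last term has modulus at most $(L_f/\mu)\delta_k\|z-z_k\|_H$. Since $L_f/\mu<2$, (13) follows.

Apply (13) at time $j$ with $z=z_{j+1}$. Its left side is $\ell_{j+1}-\langle\Delta y_{j+1},c_{j+1}\rangle$. Since $(\Delta y_{j+1},0,0)=h_{j+1}+e-\Delta z_{j+1}$, (8) gives

$$\langle\Delta y_{j+1},c_{j+1}\rangle=\|h_{j+1}\|_H^2+\psi_{j+1}-\langle\Delta z_{j+1},h_{j+1}\rangle_H\ge\tfrac12\delta_{j+1}^2-\delta_j\|\Delta z_{j+1}\|_H.$$

Therefore $\ell_{j+1}-\ell_j\ge\frac12\delta_{j+1}^2-4\delta_j\|\Delta z_{j+1}\|_H$. Summing over $n\le j<k$ and using the monotonicity of $\delta_j$, we obtain

$$\tfrac N2\delta_k^2\le\ell_k-\ell_n+4\delta_n\sqrt{NS},\qquad S=\sum_{j=n+1}^k\|\Delta z_j\|_H^2.\tag{15}$$

Summation by parts gives

$$S=\langle\Delta z_k,z_k-\bar z\rangle_H-\langle\Delta z_{n+1},z_n-\bar z\rangle_H-\sum_{j=n+1}^{k-1}\langle\Delta z_{j+1}-\Delta z_j,\,z_j-\bar z\rangle_H.$$

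Now $\Delta z_j=\Pi h_j$. By (6) and Lemma 4, $\|\Delta z_j\|_H\le K\delta_n$ for $j\ge n$, and $\sum_{j\ge n}\|\Delta z_{j+1}-\Delta z_j\|_H^2\le K^2\delta_n^2$. Hence

$$S\le(2+\sqrt N)KR\delta_n\le3KR\sqrt N\,\delta_n.$$

Substitute this in (15) and use $4\sqrt3<7$. ∎

We next bound $\ell_k$ from both sides. Given $x^*\in X^*$ and $\lambda\in\mathbb R^d$, define

$$\xi^*=Dx^*+u/\tau,\qquad z^*=(0,\xi^*,x^*),\qquad q^\lambda=(\mathbf 1\otimes\lambda,\xi^*,x^*).$$

Both $z^*$ and $q^\lambda$ lie in $\mathcal Q$. Let $P_k(\lambda)=\|q_k-ke-q^\lambda\|_H$.

**Lemma 6.** Let $x^*\in X^*$. For all $k\ge1$ and $\lambda\in\mathbb R^d$,

$$-\varepsilon(\lambda)\le\phi(x_k)-\phi^*+\langle\lambda,w_k\rangle\le\delta_kP_{k-1}(\lambda),\tag{16}$$

$$P_k(\lambda)^2+2(k+1)\psi_k\le P_{k-1}(\lambda)^2+2\varepsilon(\lambda)+\|h_k\|_H^2,\tag{17}$$

$$-\varepsilon(\lambda)-\delta_k\big(P_k(\lambda)+\|z_k-z^*\|_H\big)\le\ell_k-\phi^*\le3\delta_k\|z_k-z^*\|_H.\tag{18}$$

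*Proof.* The lower bound in (16) is (4). Let $p_k=q_k-ke-q^\lambda$, so that $p_k=p_{k-1}+h_k$. From (8) and $c_k=(\xi_k-\xi^*)-D(x_k-x^*)$,

$$\begin{aligned}\langle h_k,p_k\rangle_H&=\langle c_k,\,y_k-ku-\mathbf 1\otimes\lambda-\hat y_k\rangle-\langle\zeta_k,x_k-x^*\rangle\\&=-(k+1)\psi_k-\langle\lambda,w_k\rangle-\langle\zeta_k,x_k-x^*\rangle.\end{aligned}$$

Convexity and the descent lemma give $\langle\zeta_k,x_k-x^*\rangle\ge\phi(x_k)-\phi^*-\frac{L_f}2\|\Delta x_k\|^2$. By (6), $\frac{L_f}2\|\Delta x_k\|^2\le\|h_k\|_H^2$. Thus

$$\phi(x_k)-\phi^*+\langle\lambda,w_k\rangle+(k+1)\psi_k\le-\langle h_k,p_{k-1}\rangle_H.$$

This proves the upper bound in (16). With the lower bound in (16) and the expansion of $\|p_{k-1}+h_k\|_H^2$, it also proves (17).

The upper bound in (18) is (13) with $z=z^*$. The lower bound follows from (4) and the identity

$$\ell_k=\phi(x_k)+\langle\lambda,w_k\rangle+(k+1)\psi_k+\langle h_k,\,p_k-(z_k-z^*)\rangle_H.\qquad∎$$

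**Lemma 7.** Let $X^*$ be nonempty and bounded, and let $x^*\in X^*$. Put $F(x)=\max\{\phi(x)-\phi^*,0\}+\|b-v-Ax\|$. Then:

(i) there is $\beta$ such that $\|x-x^*\|\le\beta(1+F(x))$ for all $x$;

(ii) $\inf_\lambda\varepsilon(\lambda)=0$;

(iii) $\delta_k\to0$, and $P_k(\lambda)=o(\sqrt k)$ for every $\lambda$.

*Proof.* (i) The function $F$ is closed, convex and nonnegative, with zero set $X^*$. It therefore has a positive lower bound on a sufficiently large sphere centered at $x^*$. By convexity, it grows at least linearly outside that sphere.

(ii) Let $V(w)=\inf\{\phi(x):b-v-Ax=w\}$. By (i), the sets $\{x:\phi(x)\le t,\ \|b-v-Ax\|\le t'\}$ are compact. Hence $V$ is closed, proper and convex, and the infimum is attained on $\operatorname{dom}V$. The identity $V(0)=V^{**}(0)$ is (ii).

(iii) For $t>0$ let $w^t=\operatorname{prox}_{V/t}(0)$, and let $x^t$ attain $V(w^t)$. Since $0\in\operatorname{dom}V$, we have $w^t\to0$ as $t\to\infty$. The point $x^t$ minimizes $\phi(x)+\frac t2\|b-v-Ax\|^2$, so $tA^Tw^t\in\partial\phi(x^t)$. Set

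$$u'=\tfrac\tau m\mathbf 1\otimes(v+w^t),\qquad q_0'=\big(\mathbf 1\otimes tw^t-2u',\ Dx^t+u'/\tau,\ x^t\big)\in\mathcal Q.$$

Substitution in Algorithm 1 gives $Tq_0'-q_0'=(u',0,0)$. Let $q_k'=T^kq_0'$. By (12), $\|\Delta q_k'\|_H$ is nonincreasing and $\sum_k\|\Delta q_k-\Delta q_k'\|_H^2<\infty$. Hence $\lim_k\|\Delta q_k\|_H\le\|(u',0,0)\|_H$. The right side tends to $\|e\|_H$ as $t\to\infty$, so $\delta_k\to0$.

Summing (17) gives

$$P_k(\lambda)^2\le P_0(\lambda)^2+2k\varepsilon(\lambda)+\sum_{j=1}^k\delta_j^2.\tag{19}$$

Thus $\limsup_kP_k(\lambda)^2/k\le2\varepsilon(\lambda)$. This upper limit does not depend on $\lambda$, because $|P_k(\lambda)-P_k(0)|\le\sqrt{m/\tau}\,\|\lambda\|$. By (ii), it is zero. ∎

**Theorem 8.** Suppose that Assumptions 1 and 2 and condition (5) hold, and that $X^*\ne\emptyset$. Problem (1) may be infeasible.

**(a)** For every $x^*\in X^*$, $\lambda\in\mathbb R^d$ and $k\ge1$,

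$$\delta_k^2\le\frac Ck\Big(\max_{1\le j\le k}\|x_j-x^*\|^2+\varepsilon(\lambda)+\delta_1^2+\delta_1\|q_0-q^\lambda\|_H\Big).\tag{20}$$

**(b)** If $X^*$ is bounded, then, whether or not a multiplier exists, $\{x_k\}$ is bounded and

$$\delta_k^2=O(1/k),\qquad\operatorname{dist}(x_k,X^*)\to0,\qquad y_k=ku+o(\sqrt k).$$

Moreover, $|\phi(x_k)-\phi^*|=O(\sqrt{\omega_k})$, where

$$\omega_k=\inf_\lambda\Big\{\varepsilon(\lambda)+\frac{\|\lambda\|^2+\log k}k\Big\}\to0.$$

If in addition $\{x_k\}$ converges, as it does when $X^*$ is a singleton, then $\delta_k^2=o(1/k)$.

**(c)** If (3) has a multiplier, then, whether or not $X^*$ is bounded, $x_k$ converges to a point of $X^*$, $\delta_k^2=o(1/k)$, and $|\phi(x_k)-\phi^*|=o(1/\sqrt k)$. If also $v=0$, all $y_{i,k}$ converge to a common multiplier.

*Proof.* **(a)** We may assume $\varepsilon:=\varepsilon(\lambda)<\infty$. Let

$$R=\max_{1\le j\le k}\|z_j-z^*\|_H,\qquad M=\max_{1\le j\le k}j\delta_j^2.$$

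Let $j$ attain $M$. If $j=1$, then $M=\delta_1^2$ and we are done. Otherwise take $n=\lceil j/2\rceil$ and $N=j-n$. Then $j/3\le N\le n$, so $N\delta_j^2\ge M/3$ and $N\delta_n^2\le n\delta_n^2\le M$.

Inequality (19) uses only (17), so it is available here. Together with (18), it gives

$$\ell_j-\ell_n\le\varepsilon+4\delta_1R+\delta_nP_n(\lambda)\le\varepsilon+4\delta_1R+\delta_1P_0(\lambda)+(2\varepsilon+\delta_1^2)^{1/2}M^{1/2}.$$

Applying (14) on $[n,j]$ with $\bar z=z^*$ yields

$$\frac M6\le\varepsilon+4\delta_1R+\delta_1P_0(\lambda)+(2\varepsilon+\delta_1^2)^{1/2}M^{1/2}+7(KR)^{1/2}M^{3/4}.$$

By Young's inequality, $M$ is at most an absolute constant times $K^2R^2+\varepsilon+\delta_1^2+\delta_1P_0(\lambda)$. Finally, for every $l\ge1$, the identity $\xi_l-\xi^*=D(x_l-x^*)+c_l$ gives

$$\|z_l-z^*\|_H\le C(\|x_l-x^*\|+\delta_l).\tag{21}$$

This bounds $R$ and proves (20).

**(b)** Fix $x^*\in X^*$ and let $B_k=\max_{1\le j\le k}\|x_j-x^*\|$. By Lemma 7(ii), some $\lambda$ has a finite gap, so (20) gives $\sqrt k\,\delta_k=O(1+B_k)$. By (16) with $\lambda=0$ and Lemma 7(iii),

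$$\phi(x_k)-\phi^*\le\delta_kP_{k-1}(0)=o(1)\,(1+B_k).$$

The sequence $w_k$ is bounded by (10). Lemma 7(i) therefore provides $\beta'$ and $k_0$ such that $\|x_k-x^*\|\le\beta'+B_k/2$ for $k\ge k_0$. Since $B_k$ is nondecreasing, $B_k\le\max\{B_{k_0},\beta'+B_k/2\}$. Hence $B_k$ is bounded, and $\delta_k^2=O(1/k)$.

Lemma 7(iii) gives $y_k-ku=o(\sqrt k)$, and Lemma 7(ii) gives $\omega_k\to0$. For $k\ge2$, choose $\lambda_k$ attaining $\omega_k$ within a factor of two. Since $\sum_{j\le k}\delta_j^2=O(\log k)$, (19) gives $P_{k-1}(\lambda_k)=O(\sqrt{k\omega_k})$. By (10), $|\langle\lambda_k,w_k\rangle|=O(\sqrt{\omega_k})$. The cost estimate now follows from (16).

In particular, $F(x_k)\to0$. As $F$ is closed and $\{x_k\}$ is bounded, $\operatorname{dist}(x_k,X^*)\to0$.

Suppose that $x_k$ converges, and take its limit as $x^*$. Then $z_k\to z^*$ by (21). For each $\lambda$ we have $\delta_kP_k(\lambda)\to0$, so (18) and Lemma 7(ii) give $\ell_k\to\phi^*$. Apply (14) with $n=\lceil k/2\rceil$ and $\bar z=z^*$. There $N\delta_n^2$ is bounded, $R\to0$ and $\ell_k-\ell_n\to0$. Hence $k\delta_k^2\to0$.

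**(c)** Let $\lambda$ be a multiplier and let $x^*\in X^*$ be arbitrary. By (2), $A^T(\lambda+tv)\in\partial\phi(x^*)$ for all $t\ge0$. Hence $T(q^\lambda+ke)=q^\lambda+(k+1)e$ for $k\ge0$.

By (12), $P_k(\lambda)$ is nonincreasing and $\sum_k\|h_k\|_H^2<\infty$. Then (17) gives $\sum_k\psi_k<\infty$. So the nonincreasing sequence $\delta_k^2$ is summable, and thus $o(1/k)$. The cost estimate follows from (10) and (16).

For convergence we adapt a Fejér argument of Bauschke and Moursi (2020). Let $q^{(l)}=(y^{(l)},\xi^{(l)},x^{(l)})$, $l=1,2$, be cluster points of the bounded sequence $q_k-ke$, and put $z^{(l)}=\Pi q^{(l)}$. By Remark 3 and the cost estimate,

$$x^{(l)}\in X^*,\qquad\xi^{(l)}=Dx^{(l)}+u/\tau,\qquad y^{(l)}=Jy^{(l)}.$$

The sequence $P_k(\lambda)^2$ converges for both choices $x^*=x^{(l)}$. Subtracting the two shows that $\langle q_k-ke,z^{(1)}-z^{(2)}\rangle_H$ converges. Therefore

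$$0=\langle q^{(1)}-q^{(2)},z^{(1)}-z^{(2)}\rangle_H=\|z^{(1)}-z^{(2)}\|_H^2-\langle y^{(1)}-y^{(2)},D(x^{(1)}-x^{(2)})\rangle.$$

The last term vanishes, because the prices are consensual and $Ax^{(1)}=Ax^{(2)}$. Thus $x_k$ converges.

If $v=0$, every cluster point of $q_k$ is fixed by the continuous map $T$, so $q_k$ converges by (12). By (11), the limiting price is a multiplier. ∎

The case $v=0$ of part (c) is the known regular case, and it contains Theorem 8 of Wang et al. (2020). Parts (a) and (b) are the main new statements.

**Corollary 9.** Suppose that $\operatorname{dom}g$ is compact and that $\phi$ is bounded on it. Then Theorem 8(b) applies for every demand, and

$$\delta_k^2\le\frac Ck\Big(\operatorname{diam}(\operatorname{dom}g)^2+\sup_{\operatorname{dom}g}\phi-\inf\phi+\delta_1^2+\delta_1\|q_0-z^*\|_H\Big).$$

The bracket stays bounded when $(b_1,\dots,b_m,y_0,x_0)$ ranges over a bounded set. In the hub model, Theorem 8(c) applies for every demand.

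*Proof.* Compactness makes $X^*$ nonempty and bounded. Use (20) with $\lambda=0$. The pair $(y_1,\xi_1)$ is linear in $q_0$, the points $x_1$ and $x^*$ lie in $\operatorname{dom}g$, and $v=b-Ax^*$. So $\delta_1\le\|\Delta q_1\|_H$ and $z^*$ stay bounded. In the hub model, (3) has a smooth objective and polyhedral constraints, and therefore has a multiplier. ∎

For the disk in Section 1, a single constant thus serves all $b\in[0,2]$.

**Remark 10.** If (3) is feasible and $\{x_k\}$ is bounded, then $X^*\ne\emptyset$, $\delta_k^2=O(1/k)$ and $\phi(x_k)\to\phi^*$, with no further hypothesis. To see this, choose a product of closed balls whose interior contains the closure of $\{x_k\}$ and a feasible point of (3). Adding its indicator to $g$ changes neither the iterates nor $v$, and Theorem 8(b) applies to the restricted problem. The cluster points lie in the interior of the product, so by convexity they solve (3).

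## 5. EXAMPLES

### 5.1 Common Setting

The examples are analytic. They work on any network satisfying Assumption 1, with any stepsizes satisfying (5). All nodes have the same $g_i=g_0$ and the same initial state, with $f_i=0$, $b_i=0$ and $y_{i,0}=0$. The local variable is $s$ or $(s,t)$, and $D_i$ selects $s$. In each example $v=0$.

By symmetry, $\xi_k=0$ and all nodes have the same iterates. We write $\pi_k=-y_{i,k}$, so that one application of $T$ gives $\pi^+=\pi+\tau s$.

### 5.2 Sharpness of the Exponent

A *convex-combination scheme* sets $q_{k+1}=T\hat q_k$, where $\hat q_k$ is any point of $\operatorname{conv}\{q_0,\dots,q_k\}$. This covers Algorithm 1 and its anchored (Halpern), averaged and restarted versions. It does not cover extrapolation or varying stepsizes.

**Proposition 11.** Let $a<1$ and $a\ne0$. Let $g_0(s)=-s^a/a$, with domain $[0,1]$ if $a>0$ and $(0,1]$ if $a<0$. Start from $s_0=1$. There is $c>0$ such that every convex-combination scheme satisfies

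$$\|b-Ax_k\|^2\ge c\,k^{-2/(2-a)}\qquad\forall k\ge1.$$

*Proof.* All generated points have $\pi\ge0$ and $0<s\le1$. The proximal step reads

$$(s^+)^{a-1}=\pi^++\tau s+(s^+-s)/\gamma+\nu,$$

where $\nu\ge0$, and $\nu=0$ unless $s^+=1$. With $c_0=1+\tau+1/\gamma$, it follows that

$$|(s^+)^{a-1}-\pi^+|\le c_0.\tag{22}$$

Let $r=1/(1-a)$ and $\Lambda_k=\max_{j\le k}(\pi_j+\tau s_j)$. Then $\pi_{k+1}\le\Lambda_k$, and so $\Lambda_{k+1}\le\Lambda_k+\tau s_{k+1}\le\Lambda_k+\tau$.

If $\Lambda_{k+1}>\Lambda_k$, then $\pi_{k+1}>\Lambda_k-\tau$. If also $\Lambda_k\ge2(c_0+\tau)$, then (22) gives $s_{k+1}\le(\Lambda_k/2)^{-r}$. Hence $\Lambda_k^{1+r}$ has bounded increments, and $\Lambda_k=O(k^{1/(1+r)})$.

By (22), $s_k\ge(\Lambda_k+c_0)^{-r}$. The claim follows from $\|b-Ax_k\|=ms_k$ and $r/(1+r)=1/(2-a)$. ∎

For $a>0$, the local sets are compact and $X^*=\{0\}$. Letting $a\downarrow0$ and using (10) shows that the exponent $1$ in Theorem 8(b) cannot be increased. The cost error is at least of order $k^{-a/(2-a)}$, so no positive cost exponent holds on the whole class. For $a<0$, the set $X^*$ is empty and the rate $O(1/k)$ fails.

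### 5.3 An Unbounded Optimal Set

**Proposition 12.** Let $g_0(s,t)=-s^{1/3}t^{2/3}$ with domain $\mathbb R_+^2$. Then $X^*=(\{0\}\times\mathbb R_+)^m$, and Algorithm 1 does not satisfy $\delta_k^2=O(1/k)$.

*Proof.* Suppose that it does. By (11), $\pi_k=O(\sqrt k)$, and $g_0$ has a subgradient $(-\pi_k,0)+O(k^{-1/2})$. Since $g_0$ is positively homogeneous, each of its subgradients defines a linear minorant of $g_0$. Evaluating this minorant at $(1/k,1)$ gives $k^{-1/3}\le O(k^{-1/2})$, which is false. ∎

### 5.4 A Dispatch That Does Not Converge

Consider the compact set

$$E=\{(4^{-n},(-1)^n,-2^{-n}):n\ge0\}\cup\{(0,\pm1,0)\},$$

and let $g_0(s,t)=\min\{\eta:(s,t,\eta)\in\operatorname{conv}E\}$. This function is closed and convex, and it is bounded on its compact domain. Here $X^*=(\{0\}\times[-1,1])^m$.

**Proposition 13.** Start Algorithm 1 from $(s_0,t_0)=(0,0)$. Then both $1$ and $-1$ are cluster points of $t_k$.

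*Proof.* Let $a_n=(4^{-n},(-1)^n)$ and $\Gamma_n=2^{n-1}$. On $E$ we have $\eta=-\sqrt s$, so

$$\eta+\Gamma_ns+2^{-n-1}=\Gamma_n(\sqrt s-2^{-n})^2\ge\frac{|t-(-1)^n|}{32\,\Gamma_n}.$$

Indeed, both sides of the inequality vanish at $a_n$, and $|\sqrt s-2^{-n}|\ge2^{-n-1}$ at all other points of $E$. The first expression is affine and the last is convex, so the inequality between them extends to $\operatorname{conv}E$. Since $g_0(a_n)\le-2^{-n}$,

$$g_0(s,t)-g_0(a_n)+\Gamma_n(s-4^{-n})\ge\frac{|t-(-1)^n|}{32\,\Gamma_n}.\tag{23}$$

Theorem 8(b) and (11) give $\pi_k=o(\sqrt k)$ and $\Delta\pi_k=O(k^{-1/2})$. They also give a subgradient $(-\pi_k,0)+O(k^{-1/2})$ of $g_0$ at $(s_k,t_k)$.

The sequence $\pi_k$ is nondecreasing. If it had a finite limit $\pi$, a cluster point of $(s_k,t_k)$ would minimize $g_0(s,t)+\pi s$ with value $0$. But this function is negative at $a_n$ for large $n$. Hence $\pi_k\to\infty$.

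Let $k_n$ be the first index with $\pi_{k_n}\ge\Gamma_n$. Then $k_n\to\infty$ and $\pi_{k_n}-\Gamma_n=O(k_n^{-1/2})$. By the subgradient inequality, the left side of (23) at $(s_{k_n},t_{k_n})$ is at most $O(k_n^{-1/2})$. Therefore

$$|t_{k_n}-(-1)^n|=O\big(\pi_{k_n}/\sqrt{k_n}\big)\to0.\qquad∎$$

## 6. CONCLUSION

The nonergodic $O(1/k)$ rate of dual splitting does not require a saddle point. It holds whenever the cheapest least-imbalance dispatches form a nonempty bounded set, and so for every demand when the local sets are compact. The last iterate approaches that set, its cost converges, and each node can read the shortfall from its own price increments. On this class the exponent is optimal among convex-combination schemes. We leave open whether $O(1/k)$ can be replaced by $o(1/k)$ when the dispatch does not converge.
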